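\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf The round complexity of decentralized non-convex optimization:\\ network size versus interface dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods for non-convex programs are meant for large networks, and they stop once every subsystem has a KKT residual below a tolerance $\epsilon$.
We ask how many communication rounds this takes without a good initial guess.
Consider $S$ subsystems on a network of polynomial growth, each of which shares at most $d$ variables with its neighbors.
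We prove that the answer is $\min\{S,\epsilon^{-\Theta(d)}\}$, up to a factor $O(\epsilon^{-3})$.
The upper bound rests on a neighbor-to-neighbor method which converges globally under non-convex constraints in a number of rounds that does not depend on $S$.
The lower bound holds for all randomized methods, even with a central coordinator, unlimited local computation, and messages of $\epsilon^{-cd}$ bits for a constant $c>0$.
Any globalization of decentralized SQP must therefore pay either linearly for the size of the network or exponentially for the dimension of its interfaces.
\end{abstract}

\section{Introduction}

Power systems and distributed model predictive control give rise to Nonlinear Programs (NLPs) in which many subsystems with non-convex constraints share variables with a few neighbors.
The decentralized Sequential Quadratic Programming method (d-SQP) of Stomberg, Engelmann, and Faulwasser \cite{dsqp} solves such problems with neighbor-to-neighbor messages and local Quadratic Programs (QPs).
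It terminates when a Karush-Kuhn-Tucker (KKT) test passes in every subsystem.
Its guarantees are local, and its globalization is left open in \cite{dsqp}.
That paper also sorts the competing methods by what they give up: guarantees, decentralization, or cheap subproblems.
Two questions follow.
Can a globally convergent method pass all subsystem tests in a number of rounds that does not grow with the number $S$ of subsystems?
And do a coordinator or expensive subproblems help?

Near a regular minimizer, there are good reasons to expect scalability.
A fixed number of inner iterations suffices for d-SQP \cite{rti}, and a case study reports iteration counts that are insensitive to $S$ \cite{case}.
Under second-order conditions, sensitivities decay exponentially along the network \cite{eds}, which overlapping SQP schemes exploit \cite{fogd}.
Global guarantees under non-convex constraints exist for a two-level Alternating Direction Method of Multipliers (ADMM) \cite{sunsun} and for a Jacobi scheme \cite{jacobi}.
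Their complexity bounds rest on a network-wide merit function and thus grow with $S$.
ALADIN \cite{aladin} and the interior point method of \cite{dip} use global communication.

The closest positive result comes from distributed computing.
Balliu et al.\ \cite{balliu} find local optima of potentials with finitely many labels on graphs of bounded degree in $O(\log^6 S)$ randomized rounds, with messages of unlimited size.
On grids, gap theorems lower such bounds to $O(\log^* S)$ for each fixed finite problem \cite{grids}.
These works do not treat continuous variables, constraints, or limited bandwidth.

Lower bounds on rounds are known for convex \cite{arjevani} and non-convex \cite{sunhong} consensus problems, but they restrict the operations that a method may perform.
The bounds in \cite{carmon} count derivative evaluations and hence do not apply to subsystems which know their own functions.
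Bounds without such restrictions are given in \cite{bdn,br} for local search and potential games.
They concern the total number of bits, and not the number of rounds in a network that communicates in parallel.

We answer both questions in terms of the \emph{interface dimension} $d$, the largest number of shared variables in one subsystem.
There are two contributions.
First, we give a deterministic decentralized method which reaches the tolerance $\epsilon$ in every subsystem from any initialization.
It needs neither convexity nor second-order conditions.
On networks of polynomial growth it takes $O(\epsilon^{-1}\ln^5(1/\epsilon))$ rounds with messages of $\epsilon^{-O(d)}$ bits, regardless of $S$.
Second, we prove that the exponential cost in $d$ cannot be avoided.
On every connected network of bounded degree, every method with messages of at most $\epsilon^{-cd}$ bits needs $\frac12\min\{S,\epsilon^{-cd}\}$ rounds, even if it has a coordinator and solves subsystem NLPs to global optimality.
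To our knowledge, this is the first characterization of when global convergence can be independent of the network size.

Section~\ref{sec:problem} fixes the problem class and the communication model.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound.
Section~\ref{sec:main} combines them and discusses the consequences.

\textit{Notation:} The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\min(a,b)$ is taken componentwise.
We write $j\sim i$ for neighbors.
For a set $\mathcal A$ of subsystems, $\mathcal A^{+r}$ contains all subsystems within graph distance $r$ of $\mathcal A$.
The growth function is $V(r)\doteq\max_i|\{i\}^{+r}|$.
The network has \emph{polynomial growth of order $b$} if $V(r)\le(1+r)^b$ for all integers $r\ge0$, as chains and grids do.
We regard $[N]\doteq\{0,\dots,N-1\}$ as a subset of the integers $\mathbb Z_M$ modulo $M\ge N$.
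Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $b$ and on the numbers $D$ and $\sigma$ introduced below.

\section{Problem statement and preliminaries}\label{sec:problem}

Let $(\mathcal S,\mathcal E)$ be a connected graph with $S\ge2$ subsystems and degree at most $D$.
We study the consensus form of the NLP in \cite{dsqp},
\begin{subequations}\label{eq:nlp}
\begin{align}
\min_{x_1,\dots,x_S}\ \sum_{i\in\mathcal S}&f_i(x_i)\\
\text{subject to}\quad g_i(x_i)&=0\ |\ \nu_i&&\forall i\in\mathcal S,\\
h_i(x_i)&\le0\ |\ \mu_i&&\forall i\in\mathcal S,\\
x_{ij}-x_{ji}&=0\ |\ \lambda_{ij}&&\forall\{i,j\}\in\mathcal E.
\end{align}
\end{subequations}
Here the $x_{ij}$, $j\sim i$, are disjoint subvectors of $x_i$.
They form the interface $P_ix_i\doteq(x_{ij})_{j\sim i}$, which has dimension at most $d$.
The dimension of $x_i$ is arbitrary.
We set $\lambda_{ji}=-\lambda_{ij}$, $\lambda_i\doteq(\lambda_{ij})_{j\sim i}$, and
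\[
L_i\doteq f_i(x_i)+\nu_i^\top g_i(x_i)+\mu_i^\top h_i(x_i)+\lambda_i^\top P_ix_i .
\]

\subsection{Stopping test and regularity}

\begin{defi}[$\epsilon$-KKT point]\label{def:kkt}
The point $p\doteq(x,\nu,\mu,\lambda)$ is an $\epsilon$-KKT point if $\|x_{ij}-x_{ji}\|\le\epsilon$ on all edges and
\[
\big\|\big(\nabla_{x_i}L_i,\ g_i(x_i),\ \min(-h_i(x_i),\mu_i)\big)\big\|\le\epsilon
\]
for all $i\in\mathcal S$.\hfill$\square$
\end{defi}

This is the termination test of d-SQP with the Euclidean norm inside each block and the maximum across blocks.
We assume $0<\epsilon\le1/2$ throughout.
Let $\mathbb X_i\doteq\{x_i\,|\,g_i(x_i)=0,\ h_i(x_i)\le0\}$ and
\[
\mathcal N_i(x_i)\doteq\{\nabla g_i(x_i)\nu_i+\nabla h_i(x_i)\mu_i\,|\,\mu_i\ge0,\ \mu_i^\top h_i(x_i)=0\}.
\]

\begin{ass}[Uniform regularity]\label{ass:reg}
The functions $f_i,g_i,h_i$ are continuously differentiable, and the following holds.
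\begin{enumerate}
\item[i)] Each $\mathbb X_i$ is non-empty and compact. At all its points, the Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds for $(g_i,h_i)$, and $|f_i|$, $\|\nabla f_i\|$, and $\|P_ix_i\|$ are at most one.
\item[ii)] There is $\sigma\in(0,1]$ such that
\[
\max_{i\in\mathcal S}\ \dist\big(-P_i^\top\lambda_i,\mathcal N_i(x_i)\big)\ge\sigma\max_{\{i,j\}\in\mathcal E}\|\lambda_{ij}\|
\]
whenever $x_i\in\mathbb X_i$ for all $i$ and each $\lambda_{ij}$ is a non-negative multiple of $x_{ij}-x_{ji}$.\hfill$\square$
\end{enumerate}
\end{ass}

The bounds in i) fix the units in which $\epsilon$ is measured.
Part ii) excludes infeasible stationary points of the coupling violation.
It is a maximum-norm variant of a condition that is common in the global analysis of augmented Lagrangian methods, cf.\ \cite{sahin}.

\subsection{Communication model}

The graph, the dimensions of the shared variables, $\sigma$, and $\epsilon$ are known to all subsystems.
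The functions $f_i,g_i,h_i$ are known only to subsystem $i$.

\begin{defi}[Round complexity]\label{def:rounds}
In each round of a method, every subsystem performs arbitrary computations, possibly with shared random bits, and sends one message of at most $B$ bits.
The method is \emph{decentralized} if the message reaches only the neighbors, and \emph{coordinated} if it reaches all subsystems.
After the last round, subsystem $i$ returns $(x_i,\nu_i,\mu_i,\lambda_i)$.
We denote by $R_{\mathrm{dec}}$ and $R_{\mathrm{co}}$ the least number of rounds in which a method of the respective type returns an $\epsilon$-KKT point with probability at least $2/3$, for every NLP~\eqref{eq:nlp} on the given graph which satisfies Assumption~\ref{ass:reg}.\hfill$\square$
\end{defi}

Clearly $R_{\mathrm{co}}\le R_{\mathrm{dec}}$.
In a coordinated method, every subsystem can compute whatever a central unit would reply.
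The model thus covers finite-precision implementations of d-SQP, ADMM, and ALADIN, including global line searches and the exchange of Hessians.

\section{Global convergence independent of the network size}\label{sec:upper}

In a descent method, a step in one subsystem can upset the next one, and this disturbance can travel through the whole network.
We prevent this by optimizing over patches of subsystems and by charging a price for movement, as in Ekeland's variational principle \cite{ekeland}.
The price rises from phase to phase, so that later changes die out in regions treated earlier.
The idea of protecting earlier phases by a rising threshold is due to \cite{balliu}.

\subsection{The tabulated problem}

Define the constants
\[
\kappa\doteq\frac3\sigma,\qquad\Lambda\doteq2\kappa D,\qquad\alpha\doteq\frac\epsilon4,\qquad\eta\doteq\frac{\epsilon^3}{8\Lambda^2},
\]
and the Huber function $\psi\ge0$ by $\psi(0)=0$ and $\nabla\psi(r)=\kappa r/\max\{\epsilon,\|r\|\}$.
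The function $\psi$ is $\kappa$-Lipschitz and its gradient is $(\kappa/\epsilon)$-Lipschitz.

For each subsystem, fix a maximal set of points in the unit ball of its interface space with pairwise distances at least $\eta$.
This net has at most $(3/\eta)^d$ points, and every point of the ball lies within $\eta$ of it.
Let $\mathbb U_i$ contain the net points $u_i$ for which
\[
\min\{f_i(x_i)\,|\,x_i\in\mathbb X_i,\ \|P_ix_i-u_i\|\le\eta\}
\]
is feasible, and let $v_i(u_i)$ be this minimum, rounded down to a multiple of $\eta$.
We call $(\mathbb U_i,v_i)$ the \emph{table} of subsystem $i$.
On $\mathbb U\doteq\prod_i\mathbb U_i$ we define
\[
\Psi(u)\doteq\sum_{i\in\mathcal S}v_i(u_i)+\sum_{\{i,j\}\in\mathcal E}\psi(u_{ij}-u_{ji}).
\]

\begin{lem}[Recovery of an $\epsilon$-KKT point]\label{lem:recover}
Let Assumption~\ref{ass:reg} hold. Let $u\in\mathbb U$ satisfy
\begin{equation}\label{eq:single}
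\Psi(u)-\Psi(y)\le\alpha\|y_i-u_i\|+\eta
\end{equation}
for all $i$ and all $y\in\mathbb U$ which differ from $u$ only in subsystem $i$.
Put $\psi_i(y_i)\doteq\sum_{j\sim i}\psi(y_{ij}-u_{ji})$, let $x_i$ minimize
\begin{equation}\label{eq:polish}
f_i(x_i)+\psi_i(P_ix_i)+2\alpha\|P_ix_i-u_i\|
\end{equation}
over $\mathbb X_i$, and set $\lambda_{ij}\doteq\nabla\psi(u_{ij}-u_{ji})$.
Together with multipliers $(\nu_i,\mu_i)$ of \eqref{eq:polish}, this is an $\epsilon$-KKT point.
Moreover, $f_i(x_i)\le v_i(u_i)+\Lambda\eta+\epsilon^2/2$.\hfill$\square$
\end{lem}
\begin{proof}
We show that, (a), $P_ix_i$ is close to $u_i$. This yields, (b), the subsystem conditions and, (c), the coupling conditions.

(a) The function $\psi_i$ is $(\Lambda/2)$-Lipschitz, and $1+\Lambda/2+2\alpha\le\Lambda$.
Inserting the minimizer that defines $v_i(u_i)$ shows that the optimal value of \eqref{eq:polish} is at most
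\begin{equation}\label{eq:valup}
v_i(u_i)+\psi_i(u_i)+\Lambda\eta .
\end{equation}
Put $r_i\doteq\|P_ix_i-u_i\|$ and pick $y_i\in\mathbb U_i$ within $\eta$ of $P_ix_i$.
By \eqref{eq:single}, the optimal value is at least
\[
v_i(y_i)+\psi_i(y_i)-\tfrac{\Lambda\eta}2+2\alpha r_i\ge v_i(u_i)+\psi_i(u_i)+\alpha r_i-\Lambda\eta .
\]
Hence $r_i\le2\Lambda\eta/\alpha=\epsilon^2/\Lambda$.
The bound on $f_i(x_i)$ follows from \eqref{eq:valup} and the Lipschitz continuity of $\psi_i$.

(b) Let $\tilde\lambda_{ij}\doteq\nabla\psi(x_{ij}-u_{ji})$.
Under MFCQ, the first-order condition for \eqref{eq:polish} \cite[Thms.~6.14 and~8.15]{rw} provides $\xi$ with $\|\xi\|\le1$ and
\[
0\in\nabla f_i(x_i)+P_i^\top(\tilde\lambda_i+2\alpha\xi)+\mathcal N_i(x_i).
\]
Let $\bar\lambda_{ij}\doteq\nabla\psi(x_{ij}-x_{ji})$.
By (a), both $\lambda_{ij}$ and $\bar\lambda_{ij}$ lie within $\kappa\epsilon/\Lambda=\epsilon/(2D)$ of $\tilde\lambda_{ij}$.
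Thus $\|\nabla_{x_i}L_i\|\le2\alpha+\epsilon/2=\epsilon$ holds with either $\lambda$ or $\bar\lambda$.
The subsystem constraints and complementarity hold exactly.

(c) Assumption~\ref{ass:reg}~ii) applies to $\bar\lambda$, and (b) gives $\sigma\|\bar\lambda_{ij}\|\le1+\epsilon<\sigma\kappa$.
Since $\|\nabla\psi(r)\|<\kappa$ only if $\|r\|<\epsilon$, we obtain $\|x_{ij}-x_{ji}\|<\epsilon$.
\end{proof}

\subsection{Network covers}

The patches come from a cover which depends only on the graph and is fixed offline.
Its construction combines random ranks as in \cite{ckr} with the Lov\'asz local lemma as in \cite{kl}.
The local lemma states the following \cite{as}.
If each of finitely many events has probability at most $\pi$ and is mutually independent of all but $n-1$ of the others, and if $\mathrm e\pi n\le1$, then with positive probability none of them occurs.

\begin{lem}[Cover by separated clusters]\label{lem:cover}
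Let the integers $q\ge2$ and $s\ge1$ satisfy $\ln V(4qs)\le q/3$.
Then $\mathcal S=\mathcal C_1\cup\dots\cup\mathcal C_q$, where each $\mathcal C_k$ is a union of clusters at pairwise distance greater than $s$, and each cluster lies in a ball of radius $qs$.\hfill$\square$
\end{lem}
\begin{proof}
For every $k$, give all subsystems independent ranks, uniform on $[0,1]$.
Put $i$ into $\mathcal C_k$ if the subsystem of lowest rank in $\{i\}^{+(k+1)s}$ lies in $\{i\}^{+ks}$, and call that subsystem the center of $i$.
Members with the same center form a cluster.
If $i,j\in\mathcal C_k$ have distance at most $s$, then the center of each lies in the larger ball of the other, so the centers coincide.

With $n_k\doteq|\{i\}^{+ks}|$, the probability that $i$ is not covered is
\[
\prod_{k=1}^q\Big(1-\frac{n_k}{n_{k+1}}\Big)\le\prod_{k=1}^q\ln\frac{n_{k+1}}{n_k}\le\Big(\frac{\ln n_{q+1}}q\Big)^q\le3^{-q}.
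\]
This event depends only on the ranks in $\{i\}^{+2qs}$.
The local lemma applies with $n=V(4qs)$, because $\mathrm e\,3^{-q}\mathrm e^{q/3}\le1$.
\end{proof}

\subsection{Stability of the iterates}

For $u,y\in\mathbb U$, let $\Delta(\mathcal A)\doteq\sum_{i\in\mathcal A}\|y_i-u_i\|$ and define the \emph{gain} at price $\beta$,
\[
\Gamma_\beta(u,y)\doteq\Psi(u)-\Psi(y)-\beta\Delta(\mathcal S).
\]
We call $u$ \emph{$\beta$-stable on $\mathcal A$} if $\Gamma_\beta(u,y)\le0$ for all $y$ that agree with $u$ outside $\mathcal A$.
Let $y^{\mathcal A}$ equal $y$ on $\mathcal A$ and $u$ elsewhere. Then
\begin{equation}\label{eq:split}
\Gamma_\beta(u,y)\le\Gamma_\beta(u,y^{\mathcal A})+\Gamma_\beta(u,y^{\mathcal S\setminus\mathcal A})+\Lambda\Delta(\mathcal A^{+1}\setminus\mathcal A).
\end{equation}
Indeed, in the difference of the gains all terms cancel except those of edges with $i\in\mathcal A$ and $j\notin\mathcal A$.
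Such an edge contributes
\begin{multline*}
\psi(y_{ij}-u_{ji})-\psi(y_{ij}-y_{ji})\\
+\psi(u_{ij}-y_{ji})-\psi(u_{ij}-u_{ji})\le2\kappa\|y_j-u_j\|.
\end{multline*}

Choose an integer $q$ such that, with $\ell\doteq\lceil16\Lambda q^2/\epsilon\rceil$,
\begin{equation}\label{eq:q}
q\ge3\ln\max\{2/\eta,\ V(12q^2\ell)\}.
\end{equation}
Take the cover of Lemma~\ref{lem:cover} with $s\doteq3q\ell$, and set $\delta\doteq\alpha/(2q)$ and $r_k\doteq(q-k)\ell$.
The method is given in Algorithm~\ref{alg:main}.
The set $\mathcal W_k$ consists of enlarged clusters, which we call \emph{patches}.
Different patches are not adjacent, because $s-2r_{k-1}\ge1$.
Step~\ref{stp:patch} hence splits into one independent problem per patch.

\begin{algorithm}[t]
\caption{Patchwise optimization for solving \eqref{eq:nlp}}\label{alg:main}
\begin{algorithmic}[1]
\State Initialization: table $(\mathbb U_i,v_i)$ and any $u_i^0\in\mathbb U_i$ for all $i\in\mathcal S$
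\For{$k=1,\dots,q$}
\State $\mathcal W_k=\mathcal C_k^{+r_{k-1}}$
\State $u^k\leftarrow$ maximize $\Gamma_{(2k-1)\delta}(u^{k-1},y)$ over all $y\in\mathbb U$ that agree with $u^{k-1}$ outside $\mathcal W_k$\label{stp:patch}
\EndFor
\State \textbf{return} the point of Lemma~\ref{lem:recover} for $u=u^q$
\end{algorithmic}
\end{algorithm}

\begin{lem}[Growth of the stable region]\label{lem:stable}
For $k=0,\dots,q$, the iterate $u^k$ is $2k\delta$-stable on $(\mathcal C_1\cup\dots\cup\mathcal C_k)^{+r_k}$.\hfill$\square$
\end{lem}
\begin{proof}
The claim is void for $k=0$. Suppose it holds for $k-1$, and write $u\doteq u^{k-1}$, $u'\doteq u^k$, $\beta\doteq(2k-1)\delta$, and $\mathcal Q\doteq\mathcal C_1\cup\dots\cup\mathcal C_{k-1}$.
We prove that $u'$ is $\beta$-stable, (a), on $\mathcal W_k$ and, (b), on $\mathcal Q^{+r_k}$. In (c), we join the two regions.

(a) If $y$ agrees with $u'$ outside $\mathcal W_k$, then the triangle inequality and Step~\ref{stp:patch} give
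\[
\Gamma_\beta(u',y)\le\Gamma_\beta(u,y)-\Gamma_\beta(u,u')\le0 .
\]

(b) Let $y$ equal $u'$ on one patch and $u$ elsewhere, and let $\mathcal A=\mathcal Q^{+r}$ with $r\le r_{k-1}$.
Optimality on the patch gives $\Gamma_\beta(u,y^{\mathcal S\setminus\mathcal A})\le\Gamma_\beta(u,y)$.
The induction hypothesis gives $\Gamma_\beta(u,y^{\mathcal A})\le-\delta\Delta(\mathcal A)$.
Inserting both into \eqref{eq:split} yields
\[
(1+\delta/\Lambda)\,\Delta(\mathcal Q^{+r})\le\Delta(\mathcal Q^{+(r+1)}).
\]
We apply this for the $\ell$ values $r=r_k+1,\dots,r_{k-1}$.
A patch has at most $V(4qs)\le\mathrm e^{q/3}$ members, so $\Delta(\mathcal S)\le2\mathrm e^{q/3}$.
Moreover, $(1+\delta/\Lambda)^\ell\ge\mathrm e^{\ell\delta/(2\Lambda)}\ge\mathrm e^q$. With \eqref{eq:q} we obtain
\[
\Delta(\mathcal Q^{+(r_k+1)})\le2\mathrm e^{-2q/3}<\eta .
\]
Distinct net points have distance at least $\eta$, so the left-hand side vanishes.
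This holds for every patch, and thus $u'=u$ on $\mathcal Q^{+(r_k+1)}$.
The gain of a change inside $\mathcal Q^{+r_k}$ depends only on the values in $\mathcal Q^{+(r_k+1)}$.
Hence $u'$ inherits $(\beta-\delta)$-stability, and therefore $\beta$-stability, on $\mathcal Q^{+r_k}$.

(c) Let $y$ agree with $u'$ outside $\mathcal Q^{+r_k}\cup\mathcal C_k^{+r_k}$.
Apply \eqref{eq:split} to the pair $(u',y)$ with $\mathcal A=\mathcal C_k^{+r}$ and $r_k\le r<r_{k-1}$.
By (a) and (b), both gains on the right are non-positive, so
\[
\Gamma_\beta(u',y)\le\Lambda\Delta\big(\mathcal C_k^{+(r+1)}\setminus\mathcal C_k^{+r}\big).
\]
These $\ell$ layers are disjoint. Averaging over them gives $\Gamma_\beta(u',y)\le(\Lambda/\ell)\Delta(\mathcal S)\le\delta\Delta(\mathcal S)$, that is, $\Gamma_{2k\delta}(u',y)\le0$.
\end{proof}

\begin{thm}[Global convergence]\label{thm:upper}
Let Assumption~\ref{ass:reg} and \eqref{eq:q} hold, and let $f^\star$ be the globally optimal value of \eqref{eq:nlp}.
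From any initialization, Algorithm~\ref{alg:main} returns an $\epsilon$-KKT point with $\sum_if_i(x_i)\le f^\star+\epsilon S$ after $O(q^5/\epsilon)$ neighbor-to-neighbor rounds. Moreover:
\begin{enumerate}
\item[i)] On every network, one can take $q=O(\ln(S/\epsilon))$.
\item[ii)] Under polynomial growth, one can take $q=O(\ln(1/\epsilon))$, and the messages have $\epsilon^{-O(d)}$ bits.\hfill$\square$
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:stable}, $u^q$ is $\alpha$-stable on $\mathcal S$, so Lemma~\ref{lem:recover} applies.
Rounding the interfaces of a global minimizer to the nets gives $y\in\mathbb U$ with $\Psi(y)\le f^\star+S\Lambda\eta/2$.
Stability gives $\sum_iv_i(u_i^q)\le\Psi(u^q)\le\Psi(y)+2\alpha S$.
The bound on the objective follows from Lemma~\ref{lem:recover} and $3\Lambda\eta/2+\epsilon^2/2+2\alpha\le\epsilon$.

In each phase, the subsystems forward tables and current values for $4qs$ rounds.
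Every member of a patch then knows the data of the patch and of its neighbors, and solves the patch problem with a common tie-breaking rule.
Including a final exchange of $u^q$, this takes $4q^2s+1=O(q^5/\epsilon)$ rounds.
A message holds at most $\mathrm e^{q/3}$ tables of $O((3/\eta)^d\ln(1/\eta))$ bits each.
Statements i) and ii) follow by inserting $V(r)\le S$ and $V(r)\le(1+r)^b$ into \eqref{eq:q}.
\end{proof}

\section{A lower bound for all coordinated methods}\label{sec:lower}

We next construct NLPs whose KKT points encode a sequence of keys.
Each key can be read off from the preceding one, but only by two subsystems together.
Without the preceding key, it is hidden among exponentially many candidates.

\subsection{Box problems}

We call \eqref{eq:nlp} a \emph{box problem} if $x_i=P_ix_i$, if the only subsystem constraints are bounds $x_{ij}\in Z_e$ with one full-dimensional box $Z_e$ per edge $e=\{i,j\}$, if $f_i\in C^\infty$ satisfies $\|\nabla^2f_i\|\le1$ everywhere, and if the bounds of Assumption~\ref{ass:reg}~i) hold.
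Box problems satisfy Assumption~\ref{ass:reg} with $\sigma=1$.
To see this, note that a normal vector $n$ of $Z_e$ at $x_{ij}$ has $n^\top(x_{ij}-x_{ji})\ge0$, whence $\|\lambda_{ij}+n\|\ge\|\lambda_{ij}\|$.
Identifying both copies with one variable $y_e$ gives the objective $\varphi(y)\doteq\sum_if_i((y_e)_{e\ni i})$.

\begin{lem}[Merging the copies]\label{lem:merge}
For every $\epsilon$-KKT point of a box problem, there are $y_e\in Z_e$ which lie within $6\epsilon$ of both copies and satisfy
\[
\nabla_{y_e}\varphi(y)^\top(y_e-\tilde y)\le17D\epsilon\,\|y_e-\tilde y\|
\]
for all $e\in\mathcal E$ and $\tilde y\in Z_e$.\hfill$\square$
\end{lem}
\begin{proof}
Consider a scalar component $x$ with bounds $x^-<x^+$, multipliers $\mu^\pm$, and residuals $e^+\doteq\min(x^+-x,\mu^+)$ and $e^-\doteq\min(x-x^-,\mu^-)$.
Put $n\doteq\mu^+-\mu^-$ and let $x'$ be the projection of $x+n$ onto $[x^-,x^+]$.
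Then $n'\doteq x+n-x'$ is normal to the interval at $x'$, and
\[
x-x'=\max\{x-x^+,\min\{x-x^-,-n\}\}\le|e^+|+|e^-|.
\]
By symmetry, the same bound holds for $x'-x$.
Stacking the components gives $\|x_i-x_i'\|=\|n_i-n_i'\|\le\sqrt2\epsilon$.

Take each component of $y_e$ from $x_{ij}'$ or from $x_{ji}'$, whichever has the larger $|n'|$.
Then $n_{ij}'+n_{ji}'$ is normal to $Z_e$ at $y_e$, and $y_e$ lies within $(1+3\sqrt2)\epsilon\le6\epsilon$ of both copies.
Adding the stationarity conditions of the two copies cancels $\lambda_{ij}$ and gives
\[
\|\nabla_{y_e}\varphi(y)+n_{ij}'+n_{ji}'\|\le2(1+\sqrt2+6\sqrt D)\epsilon\le17D\epsilon,
\]
which implies the claim.
\end{proof}

\subsection{The hard instances}

Fix $\tau\in(0,1/24]$ and integers $m,T\ge1$ and $2\le S'\le S$. Set
\[
N\doteq\lfloor(3\tau)^{-m/3}\rfloor,\quad M\doteq N^3,\quad K\doteq2(S'-1)T-1 .
\]
The private data are functions $X_t,Y_t:[N]\to\mathbb Z_M$ for $t=1,\dots,K$.
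We call them \emph{valid with keys} $k_1=0$ and $k_2,\dots,k_{K+1}\in[N]$ if, for all $t\le K$,
\begin{subequations}\label{eq:valid}
\begin{align}
X_t(k_t)+Y_t(k_t)&=k_{t+1},\label{eq:chain}\\
X_t(k)+Y_t(k)&\notin[N]\qquad\forall k\ne k_t.\label{eq:nofalse}
\end{align}
\end{subequations}

\emph{Variables.}
The cube $Q\doteq[-m^{-1/2},m^{-1/2}]^m$ lies in the unit ball, whose volume is at most $(2\pi\mathrm e/m)^{m/2}$.
By comparing volumes, a maximal $\tau$-separated subset of the interior of $Q$ has at least $(3\tau)^{-m}\ge M$ points.
We pick codewords $w_k$, $k\in\mathbb Z_M$, from this set.

Choose a subtree of the network with $S'$ subsystems, and a walk which traverses each of its edges twice.
Every traversal carries $T$ consecutive \emph{slots}, numbered $t=1,\dots,K+1$ along the walk.
The \emph{tail} and the \emph{head} of a slot are the subsystems where its traversal starts and ends.
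Slot $t$ consists of two blocks $z_t,a_t\in Q$, which its tail and head share.
Observe that the head of slot $t$ also holds a copy of slot $t+1$.
Every other edge carries one dummy block in $[-1,1]$.
The variables of the NLP are these blocks multiplied by $\zeta\doteq(4DT)^{-1/2}$.
A subsystem has at most $4DT$ blocks, so $\|x_i\|\le1$ on $\mathbb X_i$ and the interface dimension is at most $4DTm$.

\emph{Objective.}
Fix a smooth non-increasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.
With the bump $\omega(v)\doteq\chi(5\|v\|/\tau)$, define
\begin{align*}
A_t(z)&\doteq\sum_{k\in[N]}\omega(z-w_k)\,w_{X_t(k)},\\
G_t(z,a,z')&\doteq\sum_{k,k'\in[N]}\omega\big(2(z-w_k)\big)\,\omega(a-w_{k'-Y_t(k)})\\
&\hspace{2.6cm}\cdot\big(2-\tfrac12\|z'-w_{k'}\|^2\big).
\end{align*}
The summands have disjoint supports.
For arguments in $Q$ we therefore have $A_t\in Q$, $\|\nabla A_t\|\le10/\tau$, and $\|\nabla_aG_t\|\le20/\tau$.
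Let $\rho\doteq200/\tau^2$ and
\begin{multline}\label{eq:Phi}
\Phi\doteq\tfrac12\|z_1-w_0\|^2\\
+\sum_{t=1}^K\Big(\frac\rho2\|a_t-A_t(z_t)\|^2-G_t(z_t,a_t,z_{t+1})\Big).
\end{multline}
The first term belongs to the tail of slot $1$, the penalty term to the tail of slot $t$, and $-G_t$ to its head.
Thus only the tail knows $X_t$, and only the head knows $Y_t$.
The sign structure of this chain follows \cite{carmon}, and the use of $a_t$ to report private data follows \cite{br}.

Multiply each term by $\chi(\|v\|/2)$ for each of its blocks $v$, which has no effect near $Q$.
Each term then has value, gradient, and Hessian bounded by $C_1\tau^{-4}$ everywhere, with a universal constant $C_1$.
Let $f_i(x_i)$ be $\theta\zeta^2$ times the sum of the terms of subsystem $i$ at $x_i/\zeta$, where $\theta\doteq\tau^4/(3C_1)$.
A subsystem has at most $4DT=\zeta^{-2}$ terms and blocks, and a block occurs in at most three terms.
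Hence $|f_i|$, $\|\nabla f_i\|$, and $\|\nabla^2f_i\|$ are at most one.
We have obtained a box problem with $\varphi(y)=\theta\zeta^2\Phi(y/\zeta)$ near the boxes.

\begin{lem}[KKT points reveal the last key]\label{lem:decode}
There is $c_0>0$, depending only on $D$, with the following property.
If the data are valid and $\epsilon\sqrt T\le c_0\tau^6$, then at every $\epsilon$-KKT point both copies of $z_{K+1}$ lie within $\tau/5$ of $w_{k_{K+1}}$.\hfill$\square$
\end{lem}
\begin{proof}
Put $\hat\epsilon\doteq\tau^2/200$.
For small $c_0$ we have $17D\epsilon/(\theta\zeta)\le\hat\epsilon$ and $6\epsilon/\zeta\le\tau/10$.
Lemma~\ref{lem:merge} then provides blocks $z_t,a_t\in Q$ within $\tau/10$ of their copies, such that every block $v$ satisfies
\begin{equation}\label{eq:vi}
\nabla_v\Phi^\top(v-\tilde v)\le\hat\epsilon\,\|v-\tilde v\|\qquad\forall\tilde v\in Q .
\end{equation}
We show that, (a), the blocks $a_t$ report correctly and, (b), the blocks $z_t$ follow the keys.

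(a) Taking $v=a_t$ and $\tilde v=A_t(z_t)$ in \eqref{eq:vi} gives
\begin{equation}\label{eq:report}
\rho\|a_t-A_t(z_t)\|\le\hat\epsilon+\|\nabla_aG_t\|,
\end{equation}
so $\|a_t-A_t(z_t)\|<\tau/5$. We claim that, near $(z_t,a_t,z_{t+1})$,
\begin{equation}\label{eq:Gloc}
G_t(z,a,z')=\omega\big(2(z-w_{k_t})\big)\big(2-\tfrac12\|z'-w_{k_{t+1}}\|^2\big).
\end{equation}
If $\|z_t-w_k\|>\tau/5$ for all $k\in[N]$, both sides vanish there.
Otherwise $\|z_t-w_k\|\le\tau/5$ for exactly one $k$, and $A_t(z_t)=w_{X_t(k)}$.
Near $a_t$, the bump around $w_{X_t(k)}$ equals one and all other bumps vanish.
Only the summand with $k'=X_t(k)+Y_t(k)$ can thus be non-zero.
By \eqref{eq:valid}, it exists only if $k=k_t$, and then $k'=k_{t+1}$.
This proves \eqref{eq:Gloc}.
In particular $\nabla_aG_t=0$, and \eqref{eq:report} improves to $\rho\|a_t-A_t(z_t)\|\le\hat\epsilon$.

(b) We prove by induction that $e_t\doteq z_t-w_{k_t}$ has norm at most $\tau/10$.
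Three terms enter $\nabla_{z_t}\Phi^\top e_t$, of which the last two are absent for $t=K+1$.
The term $-G_{t-1}$ contributes $\|e_t\|^2$ by \eqref{eq:Gloc} and the induction hypothesis; for $t=1$, the first term of \eqref{eq:Phi} does so.
The contribution of $-G_t$ is non-negative, because $\omega$ is radially non-increasing and the second factor in \eqref{eq:Gloc} is non-negative on $Q$.
The penalty term contributes at least $-(10/\tau)\hat\epsilon\|e_t\|$ by (a).
Now \eqref{eq:vi} with $\tilde v=w_{k_t}$ yields $\|e_t\|\le(1+10/\tau)\hat\epsilon\le\tau/10$.
\end{proof}

\subsection{Finding the last key}

It remains to show that no method can skip ahead in the sequence of keys.
This is a variant of pointer chasing \cite{nw,ack}.
Our proof uses the density-restoring partition of \cite{gpw}, which has been applied to pointer chasing in \cite{myz}, with a very small density loss as in \cite{cdgs}.

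Under $\mathbb P_0$, let all values of $X=(X_t)$ and $Y=(Y_t)$ and the keys $k_2,\dots,k_{K+1}$ be independent and uniform.
Let $\Xi_j$ be the event that \eqref{eq:chain} holds for all $t\le j$. It has probability $M^{-j}$.
Put $\mathbb P_j\doteq\mathbb P_0(\,\cdot\,|\,\Xi_j)$.
We will use the following fact:
\begin{equation}\label{eq:indep}
\parbox{0.82\columnwidth}{under $\mathbb P_j$, the keys $k_t$ with $t\ge j+2$ are uniform and independent of $(X,Y)$.}
\end{equation}

\begin{lem}[One key per message]\label{lem:chase}
Let two parties hold $X$ and $Y$, respectively.
Suppose that they deterministically send fewer than $K$ messages of $B'\ge1$ bits each, in a fixed order of speakers.
Under $\mathbb P_K$, any guess computed from these messages equals $k_{K+1}$ with probability at most $20K^4(B'+K\ln N)/N$.\hfill$\square$
\end{lem}
\begin{proof}
We refine the protocol so that, (a), the inputs are almost uniform outside some fixed cells and, (b), few cells are fixed.
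We then, (c), compare $\mathbb P_K$ with $\mathbb P_j$ and, (d), track the keys.

(a) A \emph{cell} is a pair $(t,k)$ with $t\le K$ and $k\in[N]$.
We build a tree with one level per message.
Each node is a product set $\mathcal X\times\mathcal Y$ of inputs which produce the same messages so far.
It comes with sets $J_X,J_Y$ of \emph{fixed} cells, on which all $X\in\mathcal X$, respectively all $Y\in\mathcal Y$, agree.
We maintain that, for uniform $X\in\mathcal X$, every set $I$ of cells outside $J_X$, and all values $\xi$,
\begin{equation}\label{eq:spread}
\Pr(X|_I=\xi)\le(\mathrm e^{1/K}/M)^{|I|},
\end{equation}
and likewise for $\mathcal Y$.
The root contains all inputs and has no fixed cells.

Suppose that the holder of $X$ speaks; the other case is symmetric.
For each possible message, let $\mathcal X'\subseteq\mathcal X$ contain the inputs which produce it.
While $\mathcal X'$ is non-empty, choose an inclusion-maximal, possibly empty, set $I$ outside $J_X$ such that, for some $\xi$,
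\[
|\{X\in\mathcal X'\,|\,X|_I=\xi\}|\ge(\mathrm e^{1/K}/M)^{|I|}\,|\mathcal X'|.
\]
Remove the set on the left from $\mathcal X'$ and make its product with $\mathcal Y$ a child, with $J_X\cup I$ in place of $J_X$.
By maximality of $I$, the child satisfies \eqref{eq:spread}.

(b) Put $\gamma\doteq M^{-K-1}$.
Call a child \emph{rare} if $|\mathcal X'|<\gamma2^{-B'}|\mathcal X|$ just before its removal.
For each message, the rare children together contain fewer than $\gamma2^{-B'}|\mathcal X|$ inputs $X$.
Each step thus leads to a rare child with $\mathbb P_0$-probability at most $\gamma$.
Since $\mathbb P_K\le M^K\mathbb P_0$, the path of $(X,Y)$ meets a rare child with $\mathbb P_K$-probability at most $K/M$.

The number $|\mathcal X||\mathcal Y|M^{|J_X|+|J_Y|-2KN}$ equals one at the root and never exceeds one.
A step to a child that is not rare multiplies it by at least $\mathrm e^{|I|/K}\gamma2^{-B'}$.
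On paths without rare children we therefore have
\begin{equation}\label{eq:J}
|J_X|+|J_Y|\le\bar J\doteq K^2\big(B'+(K+1)\ln M\big).
\end{equation}

(c) Let $v$ be a node and $\mathbf k$ a sequence of keys.
We say that $(v,\mathbf k)$ has \emph{type $j$} if the key cells $(t,k_t)$ in $J_X\cap J_Y$ are exactly those with $t\le j$.
For such a pair, the probabilities of reaching $v$ with keys $\mathbf k$ satisfy
\begin{equation}\label{eq:compare}
\mathbb P_K(v,\mathbf k)\le\mathrm e\,\mathbb P_j(v,\mathbf k).
\end{equation}
To prove this, note that $(v,\mathbf k)$ determines whether $\Xi_j$ holds. If it fails, both sides vanish.
Otherwise $\mathbb P_j(v,\mathbf k)=M^j\mathbb P_0(v,\mathbf k)$.
Split the remaining $K-j$ key cells into those outside $J_X$, denoted by $I$, and the others, denoted by $I'$.
The set $I'$ lies outside $J_Y$.
The event $\Xi_K$ prescribes $Y|_{I'}$ and, given $Y$, it prescribes $X|_I$.
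Under $\mathbb P_0(\,\cdot\,|\,v,\mathbf k)$, the inputs are independent and uniform on $\mathcal X$ and $\mathcal Y$.
Hence \eqref{eq:spread} gives $\mathbb P_0(\Xi_K|v,\mathbf k)\le\mathrm eM^{j-K}$, and \eqref{eq:compare} follows.

(d) Call a pair of type $j$ \emph{good} if no key cell with $t\ge j+2$ lies in $J_X\cup J_Y$.
At the root, the pair is good and has type $0$.
A message enlarges only one of the sets $J_X,J_Y$.
A good pair of type $j$ is therefore followed by a pair of type $j$ or $j+1$.

Fix a level and a type $j$.
By \eqref{eq:compare} and \eqref{eq:indep}, the pair at this level has type $j$, satisfies \eqref{eq:J}, and is not good with $\mathbb P_K$-probability at most $\mathrm e\bar J/N$.
There are at most $K^2$ choices for the level and the type of the first pair that is not good.
If all pairs are good, then the last one has a type $j\le K-1$.
For each such $j$, \eqref{eq:compare} and \eqref{eq:indep} show that the last pair has type $j$ and the guess is correct with probability at most $\mathrm e/N$.
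In total, the guess is correct with probability at most $K/M+\mathrm eK^2\bar J/N+\mathrm eK/N$.
Inserting $M=N^3$ gives the stated bound.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
There is a universal constant $C_0$ such that the following holds on every connected network of degree at most $D$.
If
\begin{equation}\label{eq:cond}
4DTm\le d,\quad\epsilon\sqrt T\le c_0\tau^6,\quad N\ge C_0(S'T)^{10}B^2,
\end{equation}
then every coordinated method needs at least $(S'-1)T-1$ rounds for box problems.\hfill$\square$
\end{thm}
\begin{proof}
Suppose that $R<(S'-1)T-1=(K-1)/2$ rounds suffice, and draw the data from $\mathbb P_K$.
Condition \eqref{eq:nofalse} fails with probability at most $KN\cdot N/M=K/N$.
By Lemma~\ref{lem:decode}, the head of the last slot finds $k_{K+1}$ from the nearest codeword with probability at least $2/3-K/N$.
We fix the random bits of the method so that this remains true.

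Split the subtree into its two color classes, and let one party simulate each class.
For every $t$, one party holds $X_t$ and the other holds $Y_t$.
Since $\mathbb P_K$ is invariant under exchanging $X_t$ and $Y_t$, this is the setting of Lemma~\ref{lem:chase}.
Subsystems outside the subtree have no private data and are simulated by both parties.
Each round costs two messages, and announcing the guess costs one more.
These are $2R+1<K$ messages of $B'=S'B+\lceil\log_2N\rceil$ bits.
As $K\le2S'T$, the last inequality in \eqref{eq:cond} makes both $K/N$ and the bound of Lemma~\ref{lem:chase} smaller than $1/3$ if $C_0$ is large. This is a contradiction.
\end{proof}

\section{The round complexity}\label{sec:main}

\subsection{Network size versus interface dimension}

Combining the two previous sections gives the main result.

\begin{thm}[Round complexity]\label{thm:main}
For all $D$, $\sigma$, and $b$, there are constants $c,C,\epsilon_0>0$ with the following property.
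Let the network have polynomial growth of order $b$, and let $\epsilon\le\epsilon_0$, $d\ge8D$, and $d\ln(1/\epsilon)\le B\le\epsilon^{-cd}$. Then
\[
\tfrac12\min\{S,\epsilon^{-cd}\}\le R_{\mathrm{co}}\le R_{\mathrm{dec}}\le\min\{CS\epsilon^{-3},\epsilon^{-Cd}\}.
\]
The growth condition is needed only for the bound $\epsilon^{-Cd}$.\hfill$\square$
\end{thm}
\begin{proof}
We prove, (a), the lower bound and, (b)--(c), the two upper bounds.

(a) In Theorem~\ref{thm:lower}, choose $T=2$, $m=\lfloor d/(8D)\rfloor\ge d/(16D)$, $\tau=(\sqrt2\epsilon/c_0)^{1/6}$, and $S'=\min\{S,\lfloor\epsilon^{-cd}\rfloor+1\}$.
For small $\epsilon_0$ we have $3\tau\le\epsilon^{1/7}\le1/8$, and hence $N\ge\lfloor\epsilon^{-d/(336D)}\rfloor$.
On the other hand, $(S'T)^{10}B^2\le4^{10}\epsilon^{-12cd}$.
Thus \eqref{eq:cond} holds for $c=1/(5000D)$ and small $\epsilon_0$.
We obtain $R_{\mathrm{co}}\ge2S'-3\ge S'/2$.

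(b) Splitting the messages in Theorem~\ref{thm:upper}~ii) into pieces of $B$ bits gives $R_{\mathrm{dec}}\le\epsilon^{-Cd}$.

(c) Color the graph properly with $D+1$ colors, and let the colors take turns, starting from any $u\in\mathbb U$.
In its turn, subsystem $i$ replaces $u_i$ by some $y_i$ that violates \eqref{eq:single}, if there is one.
It sends its value with $O(d\ln(1/\epsilon))$ bits.
Each replacement lowers $\Psi$ by more than $\eta$, and the range of $\Psi$ is $O(S)$.
After $O(S/\eta)=O(S\epsilon^{-3})$ rounds, a full sweep has therefore passed without a replacement.
From then on \eqref{eq:single} holds, and Lemma~\ref{lem:recover} applies.
\end{proof}

For fixed $\epsilon$ and $S\to\infty$, Theorem~\ref{thm:main} locates the transition.
The number of rounds stays bounded if and only if $d$ does.
It is $S^{o(1)}$ if and only if $d=o(\ln S)$, and it is linear in $S$ once $d$ exceeds a constant multiple of $\ln S$.
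For box problems with large interfaces, the dependence on $\epsilon$ can be determined as well.

\begin{thm}[Optimality of QP subproblems]\label{thm:box}
There are $C,\epsilon_0>0$, depending only on $D$, with the following property.
Let $\epsilon\le\epsilon_0$, $B\ge d\ln(1/\epsilon)$, and $d\ge C\epsilon^{-2}\ln(SB/\epsilon)$.
Then coordinated methods need $\Omega(S/\epsilon^2)$ rounds for box problems, and a decentralized method which only projects onto boxes needs $O(S/\epsilon^2)$ rounds.\hfill$\square$
\end{thm}
\begin{proof}
For the lower bound, take $S'=S$ and $\tau=1/24$, so that $N=2^m$.
Then \eqref{eq:cond} holds for $T=\lfloor(c_0\tau^6/\epsilon)^2\rfloor$ and a suitable $m=O(\ln(SB/\epsilon))$.

For the upper bound, we use projected gradient steps with a dead zone $\epsilon'\doteq\epsilon/(2D)$.
Both ends of an edge store the same $y_e$, initially the center of $Z_e$.
Subsystem $i$ sends a vector $(\gamma_{ij})_{j\sim i}$ within $\epsilon'/4$ of $\nabla f_i$, which takes $O(d\ln(1/\epsilon))$ bits.
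Let $\gamma_e\doteq\gamma_{ij}+\gamma_{ji}$, and let $y_e+s_e$ be the projection of $y_e-\gamma_e/2$ onto $Z_e$.
The step $s_e$ is taken if $\|s_e\|>\epsilon'$.
Since $\gamma_e^\top s_e\le-2\|s_e\|^2$ and $\|\nabla^2\varphi\|\le2$, the objective drops by at least $\epsilon'^2/2$ per moving edge.
After $O(S/\epsilon^2)$ rounds, no edge moves any more.

The vector $-\gamma_e/2-s_e$ is normal to $Z_e$ at $y_e+s_e$.
Both ends use its positive and negative parts as multipliers of the upper and lower bounds, and they set $\lambda_{ij}=(\gamma_{ji}-\gamma_{ij})/2$.
Per edge, the stationarity residual is then at most $5\epsilon'/4$ and the complementarity residual is at most $\epsilon'$.
The result is an $\epsilon$-KKT point.
\end{proof}

\subsection{Discussion}

In the regime of Theorem~\ref{thm:box}, a coordinator and globally solved subproblems save at most a constant factor in the worst case.
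This supports the design choice behind d-SQP.
With small interfaces, in contrast, Algorithm~\ref{alg:main} trades local computation for a round count that is independent of $S$.

\begin{rem}[The hard instances are regular]
Add $\|a_{K+1}\|^2/2$ and the squares of the dummy blocks to the terms of their owners.
For valid data, the proof of Lemma~\ref{lem:decode} with $\hat\epsilon=0$ shows that the KKT point is then unique and that no bound is active.
At this point the Hessians are block diagonal, and each block has curvature at least one in the terms of one of its two owners.
Moving $\|\cdot\|^2/4$ from this owner to the other makes every $\nabla^2f_i$ positive definite.
These changes only cost a constant factor in $\theta$.
The lower bounds thus hold for problems without spurious stationary points which satisfy the regularity condition \cite[Ass.~1]{dsqp}.\hfill$\square$
\end{rem}

\begin{rem}[Locality without second-order conditions]
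Under polynomial growth, the output of subsystem $i$ in Algorithm~\ref{alg:main} depends only on data within distance $O(\epsilon^{-1}\ln^5(1/\epsilon))$.
This is a global counterpart to the decay of sensitivity in \cite{eds}.
Example~\ref{ex:tree} in the appendix shows that this distance is optimal up to the logarithms, and that some condition on the network is necessary.
By \eqref{eq:q}, a uniform bound $\ln V(r)=o(r^{1/4})$ already gives independence of $S$.\hfill$\square$
\end{rem}

\begin{rem}[Limitations]
Algorithm~\ref{alg:main} establishes a communication bound and is not proposed as a practical solver.
It requires global solutions of subsystem NLPs and of the finite patch problems.
Under polynomial growth their size does not depend on $S$, but exhaustive search is exponential in the patch size.
The exponents $c$ and $C$ in Theorem~\ref{thm:main} are far apart, and we have not tried to optimize them.\hfill$\square$
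\end{rem}

\section{Conclusion and Outlook}

On networks of polynomial growth, reaching a small KKT residual in every subsystem of a non-convex NLP takes $\min\{S,\epsilon^{-\Theta(d)}\}$ rounds, up to a factor $O(\epsilon^{-3})$, with or without a coordinator.
Global convergence can thus be independent of the network size exactly when the interfaces stay small.
Open problems are the sharp constant in the exponent, networks of intermediate growth, and structural conditions from power systems or control under which the tables of Algorithm~\ref{alg:main} can be compressed.

\begin{thebibliography}{99}\footnotesize
\bibitem{dsqp} G. Stomberg, A. Engelmann, and T. Faulwasser, ``Decentralized non-convex optimization via bi-level SQP and ADMM,'' in \emph{Proc. IEEE CDC}, 2022, pp. 273--278. Revised version: arXiv:2204.08786.
\bibitem{rti} G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser, ``Decentralized real-time iterations for distributed NMPC,'' \emph{IEEE Trans. Autom. Control}, doi: 10.1109/TAC.2025.3622000.
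\bibitem{case} G. Stomberg, M. Raetsch, A. Engelmann, and T. Faulwasser, ``Large problems are not necessarily hard: A case study on distributed NMPC paying off,'' in \emph{Proc. ECC}, 2025.
\bibitem{eds} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{fogd} R. Ni, H. Wang, S. Na, S. Shin, and M. Anitescu, ``Parallel sequential quadratic programming with overlapping graph decomposition and exact augmented Lagrangian,'' arXiv:2402.17170.
\bibitem{sunsun} K. Sun and X. A. Sun, ``A two-level distributed algorithm for nonconvex constrained optimization,'' \emph{Comput. Optim. Appl.}, vol. 84, 2023.
\bibitem{jacobi} A. Subramanyam, Y. Kim, M. Schanen, F. Pacaud, and M. Anitescu, ``A globally convergent distributed Jacobi scheme for block-structured nonconvex constrained optimization problems,'' arXiv:2112.09027.
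\bibitem{aladin} B. Houska, J. Frasch, and M. Diehl, ``An augmented Lagrangian based algorithm for distributed nonconvex optimization,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{dip} A. Engelmann, G. Stomberg, and T. Faulwasser, ``An essentially decentralized interior point method for control,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{balliu} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, ``Distributed algorithms for potential problems,'' arXiv:2507.12038.
\bibitem{grids} S. Brandt et al., ``LCL problems on grids,'' in \emph{Proc. ACM PODC}, 2017.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{sunhong} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
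\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{bdn} Y. Babichenko, S. Dobzinski, and N. Nisan, ``The communication complexity of local search,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{br} Y. Babichenko and A. Rubinstein, ``Communication complexity of Nash equilibrium in potential games,'' in \emph{Proc. IEEE FOCS}, 2020.
\bibitem{sahin} M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher, ``An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{ekeland} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol. 47, 1974.
\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{ckr} G. Calinescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' \emph{SIAM J. Comput.}, vol. 34, 2005.
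\bibitem{kl} R. Krauthgamer and J. R. Lee, ``The intrinsic dimensionality of graphs,'' \emph{Combinatorica}, vol. 27, 2007.
\bibitem{as} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{ack} S. Assadi, Y. Chen, and S. Khanna, ``Polynomial pass lower bounds for graph streaming algorithms,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{gpw} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017.
\bibitem{myz} X. Mao, G. Yang, and J. Zhang, ``Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing,'' in \emph{Proc. ITCS}, 2025.
\bibitem{cdgs} S. Coretti, Y. Dodis, S. Guo, and J. Steinberger, ``Random oracles and non-uniformity,'' in \emph{Proc. EUROCRYPT}, 2018.
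\end{thebibliography}

\appendix

\begin{ex}[How far information must travel]\label{ex:tree}
Let $l\doteq\lfloor1/(205\epsilon)\rfloor\ge1$.
Attach a complete binary tree of height $H\ge0$ to a root by one edge, and subdivide every edge into $l$ edges.
Each edge carries a scalar in $[-1/2,1/2]$.
Along each subdivided edge, the $j$th subsystem counted away from the root gets the weight $w_i=1/2+j/(2l)$, for $j=1,\dots,l$.
The root has $f_i=0$, and every other subsystem has
\[
f_i=-w_i\,y_i\,\bar y_i .
\]
Here $y_i$ is the variable shared with the parent, and $\bar y_i$ is the mean of the variables shared with the children.
At the leaves, $\bar y_i$ is a constant which equals either $1/2$ for all leaves or $-1/2$ for all leaves.
Both choices give box problems with $D\le3$.

If $\bar y_i=1/2$, then $\partial\varphi/\partial y_i\le-1/(4l)<-51\epsilon$, whatever the other variables are.
Lemma~\ref{lem:merge} then forces $y_i=1/2$.
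By induction and symmetry, the variable of the root has the sign of the leaves at every $\epsilon$-KKT point.
The two problems differ only at distance $(H+1)l$ from the root.
Every decentralized method therefore needs $(H+1)l$ rounds, even with unlimited messages.
For $H=0$, this gives $\Omega(1/\epsilon)$ rounds on a chain.
For large $H$, it gives $\Omega(\epsilon^{-1}\ln(\epsilon S))$ rounds on a tree with $d=3$.\hfill$\square$
\end{ex}

\end{document}
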